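# Membership Queries and the Learnability of Quantified Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a finite basis of relations over a finite domain, containing equality, and consider the formulas built from it with constants, conjunction and quantifiers. If the basis has an edge polymorphism, formulas with $n$ free variables can be learned with $O(n^k)$ equivalence queries, where $k$ depends on the basis. For every such basis we determine how far this number can be reduced by a sufficiently large polynomial number of membership queries. The optimal order of growth is always one of
$$n,\quad n^2/\log n,\quad n^2,\quad n^3/\log n,\quad n^3,\quad \dots,$$
and a computable algebraic invariant tells us which. The exponent can always be reduced to $\lceil k/2\rceil$, and we construct bases on three elements for which it can be reduced no further. The lower bounds are unconditional, and also apply to the number of random examples in PAC-prediction. The upper bounds count queries. For near-unanimity and coset generating bases they are attained in polynomial time.

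## 1 Introduction

A learner can obtain information by testing examples of its own choice, or by waiting to be corrected. The second way is often the expensive one, since each counterexample is a mistake made by a hypothesis in use. For this reason Bshouty, Goldman, Hancock and Matar [6] proposed to count the equivalence queries of a learner that may ask polynomially many membership queries, and they obtained tight bounds for several classes. We study this measure for quantified formulas over a fixed basis of relations.

The learnable Boolean bases were identified by Dalmau [9]. Dalmau and Jeavons [10] showed that, over any finite domain, the learnability of a finite basis is governed by its polymorphisms. They proved that a simple algorithm, the Generating Set (GS) algorithm, learns every basis with a coset generating (CG) or near-unanimity (NU) polymorphism. This was extended by Bulatov, Chen and Dalmau [7], and then by Idziak, Marković, McKenzie, Valeriote and Willard [12] to all bases with an edge polymorphism. Chen and Valeriote [8], using a theorem of Barto [4], showed that under cryptographic assumptions no other finite basis is learnable, even with membership queries.

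None of these algorithms asks a membership query, and so such queries do not enlarge the family of learnable bases. This was already remarked upon in [10]. If $k$ is least such that the basis has a $(k+1)$-edge polymorphism, then GS asks $O(n^k)$ equivalence queries on formulas with $n$ free variables. By the results of Berman et al. [5], this order is optimal for equivalence queries alone. To our knowledge, no better general bound was known with membership queries.

The main goal of this paper is to find exactly how much membership queries can save. To each finite basis that contains equality and has an edge polymorphism we attach an integer $\lambda\ge 2$, its *lock number*. With a sufficiently large polynomial budget of membership queries, the optimal number of equivalence queries is $\Theta(n^{\lambda/2})$ if $\lambda$ is even, and $\Theta(n^{(\lambda+1)/2}/\log n)$ if $\lambda$ is odd. We always have $\lambda\le\max(k,2)$, so the cost of GS can be reduced roughly to its square root, though never below linear order.

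This is the limit. For every $k\ge2$ we construct an NU basis on three elements with $\lambda=k$. For even $k\geq 4$, it requires $\Omega(n^{k/2})$ equivalence queries even if $2^{\delta n}$ membership queries are allowed, for some $\delta>0$. Three elements are necessary: the learnable Boolean bases all have $\lambda=2$, although $k$ is unbounded among them. Our lower bounds permit arbitrary hypotheses and unlimited computation. Our upper bounds are attained in polynomial time for the two families of [10]. For other edge bases we bound only the numbers of queries.

The lower bounds hide many independent passwords in one formula. For a single password the argument is Angluin's [1]. The main work is to show that passwords are the only obstacle beyond linear order, and for this we use commutator theory to analyse the minimal extensions of a relation. The reduction to subdirectly irreducible coordinates follows Kearnes and Szendrei [14]. Cubes with one missing vertex, which appear in our arguments, were used in [5] and by Zhuk [16].

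Sections 2 and 3 describe the formulas and the learning models. Section 4 defines locks and states the classification. Section 5 contains the algebraic analysis, and Section 6 derives the algorithm from it. Section 7 proves the lower bounds and constructs the extremal bases. Section 8 treats the Boolean domain.

## 2 Quantified Formulas and Polymorphisms

Let $D=\{0,\dots,d-1\}$ with $d\geq2$. We write $[n]=\{1,\dots,n\}$, and $t[i]$ for the $i$th component of a tuple $t$. Logarithms are to base 2.

Throughout, a *basis* $\Gamma$ is a finite set of relations over $D$ that contains the equality relation. As in [10], $\exists\forall\text{-Form}_C(\Gamma)$ is the set of formulas obtained by applying relations of $\Gamma$ to variables and constants, and closing under $\wedge$, $\exists$ and $\forall$. A relation defined by such a formula is called *definable*.

A *polymorphism* of $\Gamma$ is an operation on $D$ which, applied componentwise, preserves every relation of $\Gamma$. Let $\mathbf A$ be the algebra on $D$ whose operations are the idempotent polymorphisms of $\Gamma$. We write $\langle X\rangle$ for the subuniverse generated by a set $X$.

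**Theorem 1** [10, Theorem 8] *The definable $n$-ary relations are exactly the subuniverses of $\mathbf A^n$. Each of them can be defined without universal quantifiers.*

**Definition 1** Let $k\ge1$, and put $P_1=\{1,2\}$, $P_2=\{1,3\}$, and $P_i=\{i+1\}$ for $3\le i\le k+1$. A *$(k+1)$-edge operation* is an operation of arity $k+2$ that returns $x$ whenever, for some $i$ and $y$, the arguments with positions in $P_i$ equal $y$ and all the others equal $x$. A basis with such a polymorphism is an *edge basis*, and the least possible $k$ is its *degree*.

A CG operation has the form $xy^{-1}z$ for some group on $D$. Exchanging its first two arguments gives a 2-edge operation, so CG bases have degree 1. An NU operation has arity at least 3 and returns $x$ whenever all but at most one of its arguments equal $x$. By adding a dummy first argument, we see that a basis with an NU polymorphism of arity $k+1$ has degree at most $k$.

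A *fork* of $H\subseteq D^n$ is a triple $(i,s[i],t[i])$, where $s,t\in H$ agree on all coordinates before $i$. We allow $s=t$. A relation has at most $d^2n$ forks.

**Theorem 2** [5, 12] *Let $\Gamma$ have degree $k$. Then $\mathbf A$ generates a congruence modular variety. If subuniverses $H\subseteq K$ of $\mathbf A^n$ have the same forks, and the same projection onto every set of at most $k$ coordinates, then $H=K$.*

## 3 Learning Preliminaries

The learner knows $\Gamma$ and $n$. The target is an unknown definable relation $R\subseteq D^n$. A *membership query* asks whether a given tuple belongs to $R$.

In exact learning [1], the learner may also ask *equivalence queries*. It proposes a subset of $D^n$, and is either told that this is $R$ or given a tuple on which the two differ. It must identify $R$.

In PAC-prediction [2], the learner may be randomized. It draws labelled examples from an unknown distribution on $D^n$ and asks membership queries. It then receives one more tuple from the same distribution, and must predict its label without further queries.

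**Definition 2** Consider learners that ask at most $q$ membership queries and have unlimited computation time. Let $E_\Gamma(n,q)$ be the least number of equivalence queries that suffices to learn every target exactly. Let $S_\Gamma(n,q)$ be the least number of random examples that suffices to predict with error probability at most $1/10$, for every target and every distribution.

The two quantities are related by a standard conversion (see [15]).

**Lemma 1** $S_\Gamma(n,q)\le10\,E_\Gamma(n,q)$.

**Proof.** Put $E=E_\Gamma(n,q)$. The case $E=0$ is clear. Otherwise, run the exact learner until it proposes a hypothesis, and draw $10E$ examples one at a time. Whenever the current hypothesis misclassifies an example, return it as a counterexample and run the learner to its next hypothesis. At most $E$ examples are misclassified. So if we stop just before a uniformly chosen example, the current hypothesis errs with probability at most $1/10$. ∎

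It therefore suffices to prove upper bounds for $E_\Gamma$ and lower bounds for $S_\Gamma$.

## 4 Locks

Informally, a lock has $m$ switches and one bit of a password. When every switch is open, the bit must be correct. When some switch is closed, the correct value of the bit cannot be detected.

Let $X_1,\dots,X_m,Z$ be finite powers of $D$. For $L\subseteq X_1\times\dots\times X_m\times Z$ and $x\in X_1\times\dots\times X_m$, the *fibre* of $L$ at $x$ is $L(x)=\{z:(x,z)\in L\}$. Given $o_i,c_i\in X_i$ and $S\subseteq[m]$, let $x^S$ have $i$th block $c_i$ for $i\in S$, and $o_i$ otherwise.

**Definition 3** A *lock of order* $m\ge1$ for $\Gamma$ consists of definable relations $L_0,L_1\subseteq X_1\times\dots\times X_m\times Z$ and elements $o_i,c_i\in X_i$ and $z_0,z_1,z_*\in Z$ such that:

- (a) for every $x$, the fibres $L_0(x)$ and $L_1(x)$ are equal or disjoint;
- (b) the fibres at $x^\emptyset$ are disjoint, and $z_b\in L_b(x^\emptyset)$ for $b=0,1$;
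- (c) if $S\ne\emptyset$ and $1\notin S$, both fibres at $x^S$ contain $z_0$ and $z_1$;
- (d) if $1\in S$, both fibres at $x^S$ contain $z_*$.

The lock is *free* if the conclusion of (c) holds for every $S\neq\emptyset$. Its *weight* is $2m$ if it is free, and $2m-1$ otherwise.

In a lock that is not free, closing the first switch may force the password variable to change as well. This is the source of the logarithmic factors in our bounds.

**Lemma 2** *If $\Gamma$ has degree $k$, then every lock for $\Gamma$ has weight at most $k$.*

**Proof.** Consider the relation
$$Q(x,x')\equiv\exists z\,\big(L_0(x,z)\wedge L_1(x',z)\big),$$
and identify the blocks $x_1$ and $x_1'$ if the lock is not free. The number of blocks of $Q$ is the weight. Among the tuples in which each block takes its value $o_i$ or $c_i$, the relation $Q$ contains all except the one in which every block takes $o_i$. This follows from (b)–(d).

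Suppose that there are at least $k+1$ blocks. For $j\in[k+2]$, let $t_j$ take the $c$-value in those blocks $i\le k+1$ for which $j\in P_i$, and the $o$-value elsewhere. The sets $P_i$ cover $[k+2]$, so every $t_j$ lies in $Q$. The edge operation maps $t_1,\dots,t_{k+2}$ to the missing tuple, a contradiction. ∎

**Definition 4** The *lock number* $\lambda(\Gamma)$ of an edge basis is the least integer $\lambda\ge2$ such that every lock for $\Gamma$ has weight at most $\lambda$.

The lock number of an edge basis is computable. Indeed, we may identify any two coordinates of $X_i$ on which both $o_i$ and $c_i$ are constant, and any two coordinates of $Z$ on which each of $z_0,z_1,z_*$ is constant. This preserves (a)–(d) and freeness. Hence only relations of arity at most $kd^2+d^3$ need be examined. Whether a relation with $s$ tuples is definable can be decided by applying all $s$-ary idempotent polymorphisms to it.

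**Theorem 3** *(Classification Theorem) Let $\Gamma$ be an edge basis, let $\lambda=\lambda(\Gamma)$, and let $a=\lceil\lambda/2\rceil$. There are constants $\kappa,\delta>0$ such that, for large $n$ and $n^\kappa\le q\le2^{\delta n}$, both $E_\Gamma(n,q)$ and $S_\Gamma(n,q)$ are:*

1. *$\Theta(n^a)$, if $\lambda$ is even and $\lambda\geq4$;*
2. *$\Theta(n^a/\log q)$, if $\lambda$ is odd;*
3. *$O(n)$ if $\lambda=2$, and $\Theta(n)$ if in addition $q\le n^C$ for a fixed $C$.*

*The implied constants depend only on $\Gamma$ and, in the last assertion, on $C$.*

The upper bounds are Theorem 4, and the lower bounds are Theorems 6 and 7. Taking $\delta\le1$ and applying Lemma 2 gives the following consequence.

**Corollary 1** *Let $\Gamma$ have degree $k\ge2$, and let $q$ be in the range above. Then $E_\Gamma(n,q)$ is $O(n^{k/2})$ for even $k$, and $O(n^{(k+1)/2}/\log q)$ for odd $k$.*

## 5 Covers of Subuniverses

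A subuniverse $K$ *covers* a subuniverse $H$ if $H\subsetneq K$ and no subuniverse lies strictly between them. In that case $K=\langle H\cup\{t\}\rangle$ for every $t\in K\setminus H$. A learner whose hypothesis $H$ is properly contained in the target can make progress by finding a cover of $H$ inside the target. In this section we show that, once the forks are fixed, ambiguity among covers gives rise to locks. We fix a basis of degree $k$.

### 5.1 Some Algebraic Preliminaries

We use the following facts about congruence modular varieties [11]. The commutator $[\alpha,\theta]$ of two congruences is monotone, is contained in $\alpha\wedge\theta$, and distributes over joins in each argument. For $\eta\le\alpha,\theta$ we have $[\alpha/\eta,\theta/\eta]=([\alpha,\theta]\vee\eta)/\eta$. A congruence $\mu$ is *abelian* if $[\mu,\mu]=0$. Finally, there is a *difference term* $\tau$ such that $\tau(x,y,y)=x$ identically, and $\tau(x,x,y)=y$ whenever $(x,y)$ belongs to an abelian congruence.

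Let $H$ be a nonempty subuniverse of $\mathbf A^n$, and let $\mathbf A_i$ be its projection onto coordinate $i$.

**Definition 5** A *view* of $H$ is a pair $v=(i,\alpha)$, where $\alpha$ is a congruence of $\mathbf A_i$. We put $\mathbf A_v=\mathbf A_i/\alpha$ and $t[v]=t[i]/\alpha$. For a set $U$ of views, $t[U]=(t[v])_{v\in U}$ and $H[U]=\{t[U]:t\in H\}$. The set $U$ *determines* $v$ in $H$ if any two tuples of $H$ that agree on $U$ agree on $v$.

We identify coordinate $i$ with the view $(i,0)$, and we say that $w$ determines $v$ if $\{w\}$ does. There are at most $\beta$ views on each coordinate, where $\beta$ is the number of partitions of $D$.

Let $K\supseteq H$ be a subuniverse with the same forks as $H$. It has the same unary projections, and hence the same views. For $B\in\{H,K\}$, let $\eta_v^B$ be the kernel of $t\mapsto t[v]$ on $B$, and put $\eta_U^B=\bigwedge_{v\in U}\eta_v^B$. The empty meet is the full congruence $1$. Define
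$$\operatorname{link}^B(U,v)=(\eta_U^B\vee\eta_v^B)/\eta_v^B.$$
This congruence of $\mathbf A_v$ is the transitive closure of the set of pairs $(s[v],t[v])$, where $s,t\in B$ agree on $U$. It is zero exactly when $U$ determines $v$ in $B$.

**Lemma 3** *If $H\subseteq K$ have the same forks, then $\operatorname{link}^H(U,v)=\operatorname{link}^K(U,v)$ for all $U$ and $v$. In particular, determination is the same in $H$ and in $K$.*

**Proof.** The inclusion from left to right is clear. List all the views as $v_1,v_2,\dots$, and put $U_j=\{v_1,\dots,v_j\}$. By modularity, the interval between $\eta^B_{U_j}$ and $\eta^B_{U_{j-1}}$ is isomorphic to the interval between $\eta^B_{v_j}$ and $\eta^B_{v_j}\vee\eta^B_{U_{j-1}}$. So the length of the congruence lattice of $B$ is
$$\sum_j \operatorname{height}\big(\operatorname{link}^B(U_{j-1},v_j)\big),\tag{1}$$
where the $j$th height is taken in the congruence lattice of $\mathbf A_{v_j}$.

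If the list begins with the coordinates $1,\dots,n$, then the first $n$ terms depend only on the forks, and the others vanish. Thus (1) has the same value for $H$ and $K$. For any other list, each term for $H$ is at most the corresponding term for $K$, so the terms are equal. For $v\notin U$, choose a list that begins with $U$ followed by $v$. For $v\in U$, both links are zero. ∎

### 5.2 The Structure of a Cover

An *$H$-map* is a map of the form $\varphi(x)=f(x,h_1,\dots,h_s)$, where $f$ is a term operation and $h_1,\dots,h_s\in H$. It acts on each $\mathbf A_v$ by $x\mapsto f(x,h_1[v],\dots,h_s[v])$. It therefore acts componentwise on any product of these algebras, with repeated factors allowed, and it preserves every subuniverse of that product which contains the image of $H$.

Put $M=kd$.

**Lemma 4** *Let $K$ cover the nonempty subuniverse $H$ of $\mathbf A^n$, and suppose that they have the same forks. Then there is a nonempty set $J$ of at most $M$ views such that:*

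1. *no member of $J$ determines another;*
2. *a tuple $t\in K$ lies in $H$ if and only if $t[J]\in H[J]$;*
3. *for every $t\in K\setminus H$ and $v\in J$ there are $H$-maps $\varphi_v,\psi_v$ with $\varphi_v(t)=t$ and $\psi_v(t)\in H$, which act in the same way on $\mathbf A_w$ whenever $w$ does not determine $v$.*

**Proof.** We write $\eta$ for $\eta^K$. Say that a congruence of $K$ *separates* if $H$ is a union of its classes. The separating congruences are closed downwards and under joins.

By Theorem 2, the projections of $H$ and $K$ differ on some set $J_0$ of at most $k$ coordinates. The set $\{t\in K:t[J_0]\in H[J_0]\}$ is a proper subuniverse of $K$ containing $H$, so it equals $H$. Thus $\eta_{J_0}$ separates.

Choose a set $J$ of views for which $\eta_J$ separates, contains $\eta_{J_0}$, and is maximal with these properties. Every congruence above the kernel of a view is again the kernel of a view. So, without changing $\eta_J$, we may assume that each $\eta_v$ with $v\in J$ is meet irreducible, and that no member of $J$ can be omitted. The set $J$ is nonempty because $1$ does not separate. Item 2 holds, and item 1 follows from irredundancy and Lemma 3. Irredundancy also shows that $|J|$ is at most the length of the interval above $\eta_{J_0}$. The computation leading to (1) bounds this length by $k(d-1)$.

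Fix $v\in J$. Let $v^*$ be a view whose kernel is the unique upper cover of $\eta_v$. Put
$$\mu=\eta_{v^*}/\eta_v,\qquad I=(J\setminus\{v\})\cup\{v^*\}.$$
Since $\eta_{J\setminus\{v\}}\not\le\eta_v$, we have $\eta_{v^*}\le\eta_v\vee\eta_{J\setminus\{v\}}$. By modularity, $\eta_I$ covers $\eta_J$, and $\eta_I\vee\eta_v=\eta_{v^*}$. By maximality, $\eta_I$ does not separate.

*Claim 1. The congruence $\mu$ is not abelian.*

Take $s\in K\setminus H$ and $h\in H$ that agree on $I$. By Lemma 3, $\operatorname{link}^H(I,v)=\operatorname{link}^K(I,v)=\mu$. So there is a sequence $h[v]=y_0,y_1,\dots,y_r=s[v]$, together with tuples $g_j,g_j'\in H$ that agree on $I$ and satisfy $g_j[v]=y_{j-1}$ and $g_j'[v]=y_j$. Put $h_0=h$ and $h_j=\tau(h_{j-1},g_j,g_j')$. Each $h_j$ lies in $H$ and agrees with $s$ on $I$. If $\mu$ were abelian, we would also have $h_j[v]=y_j$. Then $h_r[J]=s[J]$, contrary to item 2.

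*Claim 2. If congruences $\alpha,\theta$ of $K$ satisfy $\alpha\wedge\theta\le\eta_v$, then $\alpha\le\eta_v$ or $\theta\le\eta_v$.*

Otherwise both $\alpha\vee\eta_v$ and $\theta\vee\eta_v$ contain $\eta_{v^*}$, and
$$[\eta_{v^*},\eta_{v^*}]\le[\alpha\vee\eta_v,\theta\vee\eta_v]\le[\alpha,\theta]\vee\eta_v=\eta_v.$$
This contradicts Claim 1.

*Claim 3. Every separating congruence $\theta$ is contained in $\eta_v$.*

The congruence $(\theta\vee\eta_J)\wedge\eta_I$ separates and lies between $\eta_J$ and its cover $\eta_I$. It therefore equals $\eta_J$, which is contained in $\eta_v$. Since $\eta_I\not\le\eta_v$, Claim 2 gives $\theta\le\eta_v$.

We now prove item 3. Let $W$ be the set of views that do not determine $v$. By repeated use of Claim 2, the set $W$ does not determine $v$ in $K$. By Lemma 3, it does not determine $v$ in $H$ either. Given $t\in K\setminus H$, let $\rho$ be the subuniverse of $K^2$ generated by $\eta_W^H\cup\{(t,t)\}$. It is symmetric, and it is reflexive because $H\cup\{t\}$ generates $K$. Its transitive closure is thus a congruence of $K$ that is not contained in $\eta_v$. By Claim 3 this congruence does not separate. Hence $\rho$ contains a pair $(s,s')$ with $s\notin H$ and $s'\in H$. Write
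$$s=f(t,h_1,\dots,h_r),\qquad s'=f(t,h_1',\dots,h_r'),$$
where $h_j,h_j'\in H$ agree on $W$. Since $H\cup\{s\}$ also generates $K$, some $H$-map $\chi$ sends $s$ to $t$. The maps
$$\varphi_v(x)=\chi(f(x,h_1,\dots,h_r)),\qquad\psi_v(x)=\chi(f(x,h_1',\dots,h_r'))$$
have the required properties. ∎

### 5.3 From Covers to Locks

**Definition 6** Let $U$ be a set of views of $H$. A tuple $u\in\prod_{v\in U}A_v$ is *tight* if $\langle H[U]\cup\{u\}\rangle$ covers $H[U]$. For a set $J$ of views and a view $w$, we write $T_J(w)$ for the set of members of $J$ that $w$ determines in $H$.

Let $H,K,J$ be as in Lemma 4, and let $U\supseteq J$. Then $K[U]\neq H[U]$, and a subuniverse strictly between them would pull back to one strictly between $H$ and $K$. So $K[U]$ covers $H[U]$, and $t[U]$ is tight for every $t\in K\setminus H$. The next lemma describes what happens when such a tuple has a tight extension that leaves $K$.

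**Lemma 5** *Let $H,K,J$ be as in Lemma 4. Let $t\in K\setminus H$, let $U\supseteq J$, and let $U'=U\cup\{w\}$ with $w\notin U$. Suppose that, for some $y\in A_w$, the tuple $(t[U],y)$ is tight and does not belong to $K[U']$. Put $T=T_J(w)$. Then*
$$\lambda(\Gamma)\ge\begin{cases}2|J|&\text{if }T=\emptyset,\\ 2|J\setminus T|+1&\text{otherwise.}\end{cases}$$

**Proof.** Put $K_0=K[U']$ and $K_1=\langle H[U']\cup\{(t[U],y)\}\rangle$. These are distinct covers of $H[U']$, so $K_0\cap K_1=H[U']$. Both project onto $K[U]$. In each of them, the tuples whose $J$-part lies in $H[J]$ form a proper subuniverse containing $H[U']$, and hence equal to it.

We first eliminate the views in $U\setminus J$. Choose $r$ with $2^r>|K[U]|$. For $\sigma\in\{0,1\}^r$, define the subuniverse
$$G_\sigma=\{(u[J],y_1,\dots,y_r):\ u\in K[U],\ (u,y_l)\in K_{\sigma[l]}\text{ for all }l\in[r]\}.$$
If $x\in H[J]$, the fibre $G_\sigma(x)$ does not depend on $\sigma$. If $x\notin H[J]$, then for given $y_1,\dots,y_r$ each witness $u$ serves at most one $\sigma$, so the $2^r$ fibres at $x$ have no common element. On the other hand, every $G_\sigma$ has a nonempty fibre at $p=t[J]$.

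Choose a maximal set $\Sigma$ of strings such that $L_0=\bigcap_{\sigma\in\Sigma}G_\sigma$ has a nonempty fibre at some point outside $H[J]$. Then $\Sigma$ is nonempty and omits some string $\sigma'$. Put $L_1=G_{\sigma'}$. The fibres of $L_0$ and $L_1$ are equal on $H[J]$ and, by maximality, disjoint elsewhere.

Each $L_b$ contains $(h[J],h[w],\dots,h[w])$ for all $h\in H$, and is therefore preserved by $H$-maps. Its projection onto $J$ properly contains $H[J]$ and is contained in $K[J]$, so it equals $K[J]$. We may thus choose $\zeta_b\in L_b(p)$.

Now take the maps of Lemma 4 for $t$, and order $J$ arbitrarily. For $S\subseteq J$, let $\Phi_S$ be the composite, in this order, of the maps $\psi_v$ for $v\in S$ and $\varphi_v$ for $v\in J\setminus S$. The action of $\Phi_S$ on any $\mathbf A_{w'}$ depends only on $S\cap T_J(w')$. We have $\Phi_\emptyset(p)=p$, and $T_J(v)=\{v\}$ for $v\in J$. So the $v$-component of $x^S=\Phi_S(p)$ is $o_v=p[v]$ if $v\notin S$, and is an element $c_v$ independent of $S$ if $v\in S$.

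If $S\ne\emptyset$, then $x^S\in H[J]$: the first $\psi_v$ to be applied sends $p$ into $H[J]$, and all later maps preserve $H[J]$. The fibres at $x^S$ are therefore equal, and they contain $\Phi_S(\zeta_0)$ and $\Phi_S(\zeta_1)$. Put $z_b=\Phi_\emptyset(\zeta_b)$ and $z_*=\Phi_T(\zeta_0)$. Then:

- the fibres at $p$ are disjoint, and $z_b\in L_b(p)$;
- both fibres at $x^S$ contain $z_0$ and $z_1$ if $S\ne\emptyset$ and $S\cap T=\emptyset$;
- both fibres at $x^S$ contain $z_*$ if $S\neq\emptyset$ and $S\supseteq T$.

If $T=\emptyset$, these are the conditions for a free lock of order $|J|$. Otherwise, group the views of $T$ into a single first block. We then have the conditions for a lock of order $|J\setminus T|+1$.

Finally, replace $L_0$ and $L_1$ by their preimages under the quotient maps $A_i\to A_v$, and replace the distinguished elements by representatives. The conditions are preserved, since both fibres are empty at any point with a component outside the relevant $A_i$. The preimages are definable by Theorem 1. ∎

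## 6 Probing Algorithm

Algorithm GS maintains the subuniverse $H$ generated by the positive examples seen so far, and offers it as its hypothesis. We precede each equivalence query by a search through some of the covers of $H$. The extent of the search is controlled by an integer $\ell\ge1$.

Let $J$ be a set of at most $M$ views. Call a view $w$ *cheap for $J$* if $T_J(w)\ne\emptyset$ and at most $\ell$ views $w'$ satisfy $T_J(w')=T_J(w)$. Let $Y_J$ consist of $J$ and the views that are cheap for $J$. Then $|Y_J|\le M+2^M\ell$.

```
Procedure Probe(H)
  for each nonempty set J of at most M views of H do
    for each tight tuple u on Y_J do
      extend u to the remaining views one at a time, choosing any
        value that keeps u tight; if there is none, abandon this u
      let t be the tuple formed by the values of u on the coordinates
      if t is not in H and MQ(t) = 'yes' then return t
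  return 'none'

Algorithm PGS
  H := ∅
  repeat
    t := 'none'
    if H ≠ ∅ then t := Probe(H)
    if t = 'none' then
      if EQ(H) = 'yes' then return H
      let t be the counterexample
    H := ⟨H ∪ {t}⟩
```

Figure 1: Probing Generating Set Algorithm (**PGS**)

The hypothesis is always contained in the target $R$, and it grows in every round except the last. So **PGS** identifies $R$. To measure its progress, put
$$\Psi_j(H)=\sum_{(i_1,\dots,i_j)\in[n]^j}\big|\{(t[i_1],\dots,t[i_j]):t\in H\}\big|.$$
This quantity is monotone in $H$ and is at most $(dn)^j$. As before, let $\lambda=\lambda(\Gamma)$ and $a=\lceil\lambda/2\rceil$.

**Lemma 6** *Suppose that $\mathrm{Probe}(H)$ returns 'none'. Let $K\subseteq R$ be a cover of $H$ with the same forks as $H$. Then*
$$\Psi_{\lfloor\lambda/2\rfloor}(K)>\Psi_{\lfloor\lambda/2\rfloor}(H)\qquad\text{or}\qquad\Psi_a(K)>\Psi_a(H)+\ell/\beta.$$

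**Proof.** Take $J$ from Lemma 4. Call a tuple *genuine* if it has the form $t[U]$ with $t\in K\setminus H$ and $U\supseteq J$. Genuine tuples are tight, so some pass of the procedure starts from a genuine tuple on $Y_J$. As long as the current tuple is genuine, it has a tight extension and is not abandoned. If it stayed genuine to the end, the procedure would return an element of $K\setminus H$.

Hence some genuine tuple $t[U]$ is extended, at a view $w\notin Y_J$, to a tight tuple that is not genuine. Its $J$-part lies outside $H[J]$, so it does not belong to $K[U\cup\{w\}]$. Thus Lemma 5 applies. Put $T=T_J(w)$.

If $T=\emptyset$, then $|J|\le\lfloor\lambda/2\rfloor$. No tuple of $H$ agrees with $t$ on the coordinates underlying $J$, which gives the first inequality.

If $T\ne\emptyset$, then $|J\setminus T|\le a-1$. Since $w$ is not cheap, more than $\ell$ views determine every member of $T$, and they lie on more than $\ell/\beta$ coordinates. Let $i$ be one of these coordinates. By Lemma 3, it determines every member of $T$ in $K$ as well. A tuple of $H$ that agreed with $t$ on $i$ and on the coordinates underlying $J\setminus T$ would therefore agree with $t$ on $J$, which is impossible. So each such $i$ begins a list of $a$ coordinates on which $K$ has a larger projection than $H$. This gives the second inequality. ∎

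**Theorem 4** *For every edge basis $\Gamma$ there is a constant $\kappa$ such that, for large $n$ and $q\ge n^\kappa$,*
$$E_\Gamma(n,q)=O\big(n^{\lfloor\lambda/2\rfloor}+n^{\lceil\lambda/2\rceil}/\log q\big).$$

**Proof.** Consider a round in which **PGS** receives a counterexample $t$. Choose a cover $K$ of $H$ inside $\langle H\cup\{t\}\rangle$. Either $K$ has a new fork, as it does when $H=\emptyset$, or Lemma 6 applies. So the number of equivalence queries is at most
$$1+d^2n+(dn)^{\lfloor\lambda/2\rfloor}+\beta(dn)^a/\ell.$$

By Theorem 2, every round except the last adds a fork or increases $\Psi_k$. Thus there are $O(n^k)$ rounds. Each round asks at most $(\beta n+1)^Md^{M+2^M\ell}$ membership queries. Their total number is therefore at most $n^{\kappa_1}2^{\kappa_2\ell}$, for positive constants $\kappa_1,\kappa_2$ depending only on $\Gamma$. Take $\kappa=2\kappa_1$ and $\ell=\lfloor(\log q)/(2\kappa_2)\rfloor$. ∎

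For $q\le2^n$, this gives all the upper bounds of Theorem 3. We now consider running time.

**Theorem 5** *If $\Gamma$ has an NU or a CG polymorphism, the bound of Theorem 4 is attained in time polynomial in $n$ and $q$. In the NU case the hypotheses are formulas of $\exists\forall\text{-Form}_C(\Gamma)$.*

**Proof.** A CG basis has $\lambda=2$ by Lemma 2. Algorithm GS, applied to the CG operation, already uses $O(n)$ equivalence queries and polynomial time [10, Lemmas 4 and 5].

Suppose that $\Gamma$ has an NU polymorphism of arity $r+1$. Every relation preserved by it is the conjunction of its projections onto at most $r$ coordinates [3], and the satisfiability of a conjunction of such constraints can be decided in polynomial time [13]. By taking preimages, the same holds for subuniverses of products of the algebras $\mathbf A_v$.

We store subuniverses by their generators. A projection onto a bounded number of views is generated by the projected generators, and can be read from a fixed finite table. This allows us to compute the views, the sets $T_J(w)$, and membership in $H$. As in [10], we write $H$ as a formula by conjoining fixed definitions of its small projections.

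It remains to test tightness. Put $G=H[U]$ and $G'=\langle G\cup\{u\}\rangle$. We claim that $G'$ covers $G$ if and only if $u\notin G$ and
$$\{s\in G':s[I]\in P\}=G\tag{2}$$
for every set $I\subseteq U$ of at most $r$ views and every subuniverse $P$ with $G[I]\subseteq P\subsetneq G'[I]$. The condition is necessary, because the left side of (2) is a proper subuniverse of $G'$ containing $G$. Conversely, a subuniverse $G''$ strictly between $G$ and $G'$ differs from $G'$ on some such $I$, and then (2) fails for $P=G''[I]$.

There are polynomially many pairs $(I,P)$. Equation (2) fails exactly when its left side contains a tuple $s$ with $s[I']\notin G[I']$ for some set $I'$ of at most $r$ views. This takes polynomially many satisfiability tests. ∎

## 7 Lower Bounds

All our lower bounds rest on one lemma. The target holds a secret $w_j$ for each index $j$, and the label of an example $e_j$ depends on that secret. A single membership query may test many secrets, but it can test only one guess for each.

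**Lemma 7** *Let $I$ be a nonempty finite set, and let $(e_j,w_j,b_j)$, $j\in I$, be jointly distributed random variables with $e_j\in D^n$ and $b_j\in\{0,1\}$. Let $R$ be a definable relation determined by $(w_j)_{j\in I}$, such that $e_j\in R$ if and only if $b_j=1$. Suppose that for each $j$, conditionally on the triples with other indices:*

1. *$b_j$ is a fair bit independent of $e_j$;*
2. *$w_j$ takes each value with probability at most $1/(4q)$;*
3. *each tuple of $D^n$ belongs to $R$ either for all possible values of $w_j$ or for at most one.*

*Then $S_\Gamma(n,q)>|I|/2$.*

**Proof.** Draw examples by choosing $j$ uniformly from $I$ and returning $e_j$. Suppose that a predictor uses at most $|I|/2$ labelled examples. Choose in advance its coins, the indices of these examples, and the index $j$ of the example to be predicted. With probability at least $1/2$, the index $j$ differs from all the others. Fix such a choice, and condition on the triples with indices other than $j$. The labelled examples are then fixed.

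Consider the run in which a membership query is answered 'yes' exactly when the tuple lies in $R$ for all possible values of $w_j$. By item 3, the first $q$ answers are correct unless $w_j$ takes one of at most $q$ fixed values. By item 2, this event has probability at most $1/4$. Outside it, the run coincides with the true run.

The prediction made in this run is a function of $e_j$ alone. By item 1, it differs from $b_j$ with probability $1/2$. So the true run errs with conditional probability at least $1/4$, and with overall probability at least $1/8$. By averaging, the error exceeds $1/10$ for some fixed target and distribution. ∎

The targets constructed below have formulas without universal quantifiers, of size bounded by a polynomial in $n$ that does not depend on $q$. So the bounds also apply to learners that are given a bound on the size of the target, as in [10].

### 7.1 Bases with a Lock

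**Theorem 6** *Let $\Gamma$ be a basis with a lock of order $m$. There is $\delta>0$ such that, for large $n$ and $2\le q\le2^{\delta n}$, we have $S_\Gamma(n,q)=\Omega(n^m/\log q)$. If the lock is free, then $S_\Gamma(n,q)=\Omega(n^m)$.*

**Proof.** Put $\ell=\lceil\log4q\rceil$. Let $g$ bound the number of coordinates in each of $X_1,\dots,X_m,Z$, and choose $\delta$ so that $\ell+1\le n/(2g)$ for large $n$. Put $N=\lfloor n/(2mg)\rfloor$.

*Free locks.* Let $I=[N]^m$. Use blocks of variables $x_{i,h}$ ranging over $X_i$, for $i\in[m]$ and $h\in[N]$, and blocks $y_1,\dots,y_\ell$ ranging over $Z$. Given strings $w_j\in\{0,1\}^\ell$ for $j\in I$, let $R$ be defined by
$$\bigwedge_{j\in I}\ \bigwedge_{l\in[\ell]}L_{w_j[l]}\big(x_{1,j[1]},\dots,x_{m,j[m]},\,y_l\big).\tag{3}$$
For $u\in\{0,1\}^\ell$, let $e(j,u)$ be the assignment with $x_{i,j[i]}=o_i$, with $x_{i,h}=c_i$ for $h\ne j[i]$, and with $y_l=z_{u[l]}$. Every conjunct with index $j'\ne j$ sees some $x^S$ with $S\neq\emptyset$, and is satisfied. By (b), the conjuncts with index $j$ are all satisfied exactly when $u=w_j$.

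*General locks.* Put $N_1=\lfloor n/(2g(\ell+1))\rfloor$ and $I=[N_1]\times[N]^{m-1}$. Use $N_1$ blocks $x_{1,h}$, and give each of them its own blocks $y_{h,1},\dots,y_{h,\ell}$. In (3), replace $y_l$ by $y_{j[1],l}$. In $e(j,u)$, set $y_{j[1],l}=z_{u[l]}$, and set $y_{h,l}=z_*$ for $h\ne j[1]$. A conjunct with index $j'\ne j$ is satisfied by (c) if $j'[1]=j[1]$, and by (d) otherwise. So again $e(j,u)\in R$ if and only if $u=w_j$.

Both constructions use at most $n$ variables. Any remaining variables are left unconstrained, and are set to $0$ in the examples.

Choose strings $u_j\in\{0,1\}^\ell$ and bits $b_j$ uniformly and independently. Put $e_j=e(j,u_j)$. Let $w_j$ be $u_j$ if $b_j=1$, and the complement of $u_j$ otherwise. Items 1 and 2 of Lemma 7 hold. For item 3, fix a tuple and consider the fibres of $L_0$ and $L_1$ at its blocks $x_{1,j[1]},\dots,x_{m,j[m]}$. If they are equal, membership in $R$ does not depend on $w_j$. Otherwise they are disjoint by (a), and at most one value of $w_j$ satisfies the conjuncts with index $j$.

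Thus $S_\Gamma(n,q)>|I|/2$, which gives both bounds. ∎

### 7.2 The Equality Relation

A linear number of examples is needed even in the absence of locks.

**Theorem 7** *For every basis $\Gamma$ and every constant $C\ge1$, we have $S_\Gamma(n,n^C)=\Omega(n)$.*

**Proof.** Put $r=\lceil C\rceil+1$ and $N=\lfloor n/(3r+1)\rfloor$, and let $I=[N]$. Use variables $x_j$ for $j\in[N]$, and $y_{l,h}$ for $l\in[r]$ and $h\in[3N]$. Choose, uniformly and independently, bits $b_j$ and injections $\pi_l:[N]\times\{0,1\}\to[3N]$. Put $w_j[l]=\pi_l(j,b_j)$.

The target requires that $y_{l,w_j[l]}=x_j$ for all $j$ and $l$, and that every other variable $y_{l,h}$ equals $0$. Let $e_j$ give the value $1$ to $x_j$ and to the variables $y_{l,\pi_l(j,1)}$, and the value $0$ to all the rest. Then $e_j\in R$ if and only if $b_j=1$.

Condition on the triples with indices other than $j$. The bit $b_j$ remains fair and independent of $e_j$. The secret $w_j$ is uniform on a set of size at least $N^r$, which exceeds $4n^C$ for large $n$.

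For item 3 of Lemma 7, suppose that a tuple lies in $R$ for some possible value of $w_j$. Consider the variables $y_{l,h}$ that are not named by the other secrets. If $x_j=0$, they are all $0$, and the tuple lies in $R$ for every possible $w_j$. If $x_j\ne0$, the nonzero ones among them determine $w_j$. So the lemma applies. ∎

If $\lambda(\Gamma)\geq3$, there is a lock of weight exactly $\lambda(\Gamma)$, and its order is $\lceil\lambda(\Gamma)/2\rceil$. Theorems 4, 6 and 7, together with Lemma 1, therefore prove Theorem 3.

### 7.3 Extremal Bases on Three Elements

We now show that Corollary 1 is best possible, even for NU bases, and that every case of Theorem 3 occurs.

**Theorem 8** *For every $k\ge2$ there is a basis $\Gamma_k$ on $\{0,1,2\}$ that has an NU polymorphism of arity $k+1$, and whose degree and lock number both equal $k$.*

**Proof.** Put $m=\lceil k/2\rceil$. For $b\in\{0,1\}$, let $L_b$ consist of the tuples $(x_1,\dots,x_m,z)$ that satisfy
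$$z=b\ \vee\ x_1=2\ \vee\dots\vee\ x_m=2$$
together with the condition
$$z\ne2\quad\text{if $k$ is even},\qquad\qquad z=2\Leftrightarrow x_1=2\quad\text{if $k$ is odd}.$$
Let $\Gamma_k$ consist of $L_0$, $L_1$ and equality.

Take $o_i=0$, $c_i=2$ and $z_b=b$. If no $x_i$ equals $2$, then $L_b(x)=\{b\}$. If $k$ is odd and $x_1=2$, both fibres are $\{2\}$. In every other case both fibres are $\{0,1\}$. So we have a lock of weight $k$, with $z_*=0$ for even $k$ and $z_*=2$ for odd $k$.

Define $f$ of arity $k+1$ as follows. It returns $2$ if at least two arguments equal $2$. Otherwise it returns the more frequent of $0$ and $1$, with ties resolved in favour of $0$. Since $k\geq2$, this is an NU operation.

Apply $f$ to $k+1$ tuples of $L_b$. Whether $f$ returns $2$ depends only on the positions of the arguments equal to $2$, so the second condition is preserved. For the first condition, suppose that no $x_i$ in the result equals $2$. Then $z\neq2$ in the result, and each $x_i$ equals $2$ in at most one of the given tuples. So at least $k+1-m$ of the tuples have $z=b$. If $k=2m$, this is a strict majority. If $k=2m-1$, it is $m$ tuples, while a tuple with $z=1-b$ must have $x_i=2$ for some $i\geq2$, and there are at most $m-1$ such tuples. In both cases the result has $z=b$.

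Thus $f$ is a polymorphism, and the degree is at most $k$. By Lemma 2, the degree and the lock number both equal $k$. ∎

For example, $\Gamma_3$ consists of two ternary relations and equality. It requires $\Theta(n^3)$ equivalence queries when no membership queries are allowed, and $\Theta(n^2/\log n)$ with a large enough polynomial number of them.

## 8 The Boolean Case

The learnable bases in the Boolean dichotomy [9, 10] are the bijunctive, affine, weakly monotone and weakly antimonotone ones. A weakly antimonotone relation is a conjunction of negative clauses, implications between two variables, and unit clauses. Weakly monotone relations are their duals.

These bases have unbounded degree. A negative clause on $k$ variables is a $k$-dimensional cube with one missing vertex, so it forces degree at least $k$ by the argument of Lemma 2. Nevertheless, they all lie at the bottom of our classification.

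**Theorem 9** *Every bijunctive, affine, weakly monotone or weakly antimonotone Boolean basis has lock number 2. Its quantified formulas are learnable in polynomial time with membership queries and $O(n)$ equivalence queries.*

**Proof.** Bijunctive and affine bases have degree at most 2, so Lemma 2 applies. By duality it remains to treat a weakly antimonotone basis. Such a basis is preserved by $g(x,y,z)=x\wedge(y\vee z)$, and hence by $\wedge$.

Suppose that there is a lock of weight at least 3. Its order is at least 2. By fixing each block after the second at its value $o_i$, we may assume that the order is exactly 2. Put $y=o_1\wedge c_1$. The relation $L_0$ contains
$$g\big((c_1,o_2,z_*),\,(o_1,c_2,z_1),\,(o_1,o_2,z_0)\big)=\big(y,\,o_2,\,z_*\wedge(z_0\vee z_1)\big).$$
By symmetry, $L_1$ contains the same tuple. So by (a) the two fibres at $(y,o_2)$ are equal.

Now $L_1$ contains the meet $(y,o_2,z_1\wedge z_*)$ of $(o_1,o_2,z_1)$ and $(c_1,o_2,z_*)$. Hence $L_0$ contains this tuple too, and therefore also
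$$g\big((o_1,o_2,z_0),\,(o_1,c_2,z_1),\,(y,o_2,z_1\wedge z_*)\big)=(o_1,o_2,z_0\wedge z_1).$$
By symmetry, this tuple also lies in $L_1$, contrary to (b).

Finally, each of these bases has an NU or a CG polymorphism [10, Section 8], so the last assertion follows from Theorem 5. ∎
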